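# Diversity–Multiplexing Tradeoff of Noncoherent Block-Fading SIMO Channels with Full-Spark Correlation of Rank Q ≠ L/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error probability of the noncoherent correlated Rayleigh block-fading channel with one transmit antenna, $R$ receive antennas, block length $L$, and covariance rank $Q<L$. Morgenshtern *et al.* showed that the capacity pre-log is $\chi=\min[1-1/L,\,R(1-Q/L)]$ if any $Q$ rows of the covariance factor are linearly independent (full spark). Under the same condition, and for $L\ne 2Q$, we prove that the optimal diversity per block at multiplexing gain $0<r<\chi$ is $R\min[Q,L-Q]\,(1-r/\chi)$. The estimate is uniform in the number of blocks, so it also gives the reliability function up to $O(\log\log \mathrm{SNR})$. The lower bound on the error probability holds for every covariance matrix. It shows that for $Q>L/2$ channel uncertainty costs a fraction of the diversity that no number of receive antennas can recover. Examples show that achievability can fail if either hypothesis is dropped.

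## I. Introduction

In the correlated block-fading model, the fading is independent across blocks of length $L$ and has a covariance matrix of rank $Q$ within each block. If neither terminal knows the fading, the single-antenna capacity pre-log is $1-Q/L$ [2]. Morgenshtern *et al.* [1] proved that in the single-input multiple-output (SIMO) case with $R$ receive antennas the pre-log is
$$\chi=\min[1-1/L,\ R(1-Q/L)],\tag{1}$$
under a linear-independence condition that they call Property (A). Thus enough receive antennas reduce the cost of channel uncertainty to one symbol per block.

This gain is obtained by identifying the channel blindly, and the identification can be badly conditioned. It is therefore natural to ask whether the comparison with the coherent channel extends from rate to reliability. The standard measure is the diversity–multiplexing tradeoff [3], the largest $d(r)$ for which rate $r\log\rho$ is compatible with error probability $\rho^{-d(r)+o(1)}$ as the signal-to-noise ratio (SNR) $\rho$ grows.

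In the coherent setting, the SIMO tradeoff for rank-$Q$ fading is $RQ(1-r)$ [4]. In the noncoherent setting, Zheng and Tse [5] treated constant block fading, that is, $Q=1$. Subsequent work on the correlated model [6], [7] concerns the pre-log with several transmit antennas. A recent study of noncoherent diversity [8] considers other fading models. We are not aware of an earlier determination of the noncoherent tradeoff for $Q\ge2$.

Our main result is that, under Property (A) and for $L\neq2Q$, the tradeoff is
$$d(r)=R\min[Q,L-Q]\,(1-r/\chi),\qquad 0<r<\chi.\tag{2}$$
No covariance matrix of rank $Q$ does better. For $L=2Q$ and under Property (A), we determine the tradeoff to within a factor $1-1/L$, and we show that (2) can fail.

The converse requires a new argument when $Q>L/2$. Any two codewords then have intersecting signal subspaces. A code might try to concentrate these intersections in a small part of the output space. A stopping-time and covering argument, of the kind used in harmonic analysis [15], shows that this cannot help.

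For achievability we use Gallager's random-coding and expurgation methods [14]. The difficulty lies in a singular integral. In [1], Hironaka's theorem shows that the logarithm of a determinant is integrable. Here we must integrate negative powers of a determinant up to the critical exponent. We observe that Property (A) makes the relevant matrix of linear forms *1-generic* in the sense of Eisenbud [9], and we prove a quantitative form of his bound on the codimension of the rank loci. Related singularity exponents have been computed for generic and Hankel matrices [10], [11], and singularities of maximal minors are studied in [12], [13]. Our proof does not use these results.

*Notation.* Logarithms are natural. The Euclidean and Frobenius norms are written $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Dimensions are complex, and vol is Lebesgue measure. The positive constants $c$ and $C$ depend only on the channel parameters $D$ and $R$ below and may change between occurrences. Terms $O(\cdot)$ refer to $\rho\to\infty$. They, and the meaning of "large $\rho$", may also depend on $r$, but never on the number of blocks $n$.

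## II. System Model

Let $1\le Q<L$, and let $D\in\mathbb C^{L\times Q}$ have rank $Q$ and rows of unit norm. In block $\ell$, the input $x_\ell\in\mathbb C^L$ produces
$$Y_\ell=\sqrt\rho\,\operatorname{diag}(x_\ell)DS_\ell+W_\ell,\qquad \ell=1,\dots,n.\tag{3}$$
All entries of the matrices $S_\ell\in\mathbb C^{Q\times R}$ and $W_\ell\in\mathbb C^{L\times R}$ are independent and $\mathcal{CN}(0,1)$. Both terminals know $D$, and neither knows $S_\ell$. As in [1], $D$ has **Property (A)**, or full spark, if any $Q$ of its rows are linearly independent.

Throughout, $\chi$ and $d(r)$ denote the expressions in (1) and (2). We abbreviate
$$m=L-Q,\qquad q=\min[Q,m],\qquad K=L\chi=\min[L-1,Rm],\qquad k=Lr,$$
so that $d(r)=Rq(1-k/K)$.

A code of multiplexing gain $r$ has $M=\lceil\rho^{nk}\rceil$ equiprobable codewords $x=(x_1,\dots,x_n)$, with $\|x\|^2\le nL$ on average over the codebook. Let $P^*$ be the infimum of the average error probability over such codes and all decoders. We study the error exponent per block,
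$$E_n(r,\rho)=-\frac1n\log P^*.$$

For $u\in\mathbb C^L$ with nonzero entries, $V(u)$ denotes the range of $\operatorname{diag}(u)D$, and $P(u)$ the orthogonal projection onto it. Let $N\in\mathbb C^{L\times m}$ have orthonormal columns with $N^HD=0$, and set
$$B(z)=N^H\operatorname{diag}(z)D\in\mathbb C^{m\times Q},\qquad z\in\mathbb C^L.\tag{4}$$
The singular values of $B(z)$ are $\sigma_1(z),\dots,\sigma_q(z)$. They are 1-Lipschitz in $z$, because $B$ is linear and $\|B(z)\|\le\|z\|$.

## III. Intuitive Analysis

This section is heuristic, and the proofs do not depend on it. Take $n=1$. The noise-free output due to $x$ can also be explained by $x'$ exactly when $B(z)S=0$, where $z=x/x'$ entrywise. This is the linearization used in [1]. The pairwise error probability is accordingly about $\prod_i(1+\rho\sigma_i(z)^2)^{-R}$.

Up to scaling, the input has $L-1$ dimensions. Among $\rho^k$ codewords, neighbors are therefore at squared distance at most about $\rho^{-k/(L-1)}$. All $q$ squared singular values are then at most of this order, which limits the diversity to $Rq(1-k/(L-1))$.

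Distant codewords can be confused too, if $B(z)$ is close to a matrix of rank $j<q$. Under Property (A), the locus of rank $j$ has codimension at least $L-1-2j$, and only $q-j$ singular values are small near it. Neighbors should thus dominate if
$$\frac{q-j}{L-1-2j}\le\frac q{L-1},\qquad 0\le j<q.$$
For $q\ge2$ this holds exactly when $L\ge2q+1$, that is, when $L\ne2Q$.

When $Rm<L-1$, the size of the output space is the tighter constraint. If $Q>m$, each competing codeword causes errors with probability at least about $\rho^{-Rm}$. If these contributions add up, the diversity is at most $Rm-k$, again in agreement with (2).

## IV. The Diversity–Multiplexing Tradeoff

**Theorem 1.** *Let $0<r<\chi$. For every $D$ as in Section II,*
$$E_n(r,\rho)\le d(r)\log\rho+O(\log\log\rho).\tag{5}$$
*Suppose that $D$ has Property (A), and that $L\ne2Q$ or $\min[Q,R]=1$. Then also*
$$E_n(r,\rho)\ge d(r)\log\rho-O(\log\log\rho).\tag{6}$$
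*Both bounds are uniform in $n\ge1$.*

*Remark 1.* When both bounds apply, fixing $n$ gives the tradeoff $n\,d(r)$. Letting $n\to\infty$ first gives the reliability function per block, up to $O(\log\log\rho)$, at every multiplexing gain in $(0,\chi)$.

*Remark 2.* The codes that achieve (6) have entries of modulus at most one, and their decoder picks the nearest subspace.

The remaining parameter values behave differently.

**Theorem 2.** *Suppose that $D$ has Property (A), $L=2Q\ge4$, $R\ge2$, and $0<r<\chi$. Then, uniformly in $n$,*
$$E_n(r,\rho)\ge(1-1/L)\,d(r)\log\rho-O(\log\log\rho).\tag{7}$$
*If $R=2$ and $1/2<r<\chi$, this bound is tight:*
$$E_n(r,\rho)=(1-1/L)\,d(r)\log\rho+O(\log\log\rho).\tag{8}$$

### A. Comparison with the coherent channel

Let $L>2Q$ and $R\ge2$, and assume Property (A). Then the tradeoff is $RQ(1-rL/(L-1))$. This is the coherent tradeoff with one symbol per block removed. In this range, the conclusion of [1] extends to the whole tradeoff curve.

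For $L<2Q$ it does not extend. By (5), the diversity at any positive multiplexing gain is at most $R(L-Q)$, whereas the coherent diversity approaches $RQ$ as $r\to0$. The ratio $(L-Q)/Q$ does not improve with $R$, although under Property (A) the pre-log reaches $1-1/L$ with finitely many antennas.

### B. The role of Property (A)

By [1, Remark 2], formula (1) remains valid under a weaker Property (A′). For $R=2$ and $L\ge 2Q-1$, it asks only that some $2Q-1$ rows of $D$ form a matrix with Property (A). This does not suffice for (6).

**Proposition 3.** *Let $R=2$, $Q\ge2$, and $L\ge2Q+2$. Suppose that the first $2Q-1$ rows of $D$ have Property (A) and that all further rows equal the first. Then, for $(2Q-2)/L<r<\chi$,*
$$E_n(r,\rho)\le2\log\rho+O(1).$$

On the nonempty interval $(2Q-2)/L<r<(1-1/Q)\chi$ we have $d(r)>2$, so (6) fails there.

Sections V and VI prove (5)–(7). The upper bound in (8) is proved in Appendix C, and Proposition 3 in Appendix D.

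## V. Proof of the Upper Bound (5)

We first reduce the problem to the overlap of tubes around subspaces. We then bound this overlap in two ways, one for each term in $K=\min[L-1,Rm]$.

For nonnegative integrable functions $f_j$, define the *overlap*
$$\Omega(f_1,\dots,f_M)=\int\Big(\sum_jf_j-\max_jf_j\Big).$$
If the $f_j$ are the output densities of a code, its minimum error probability is $\Omega/M$. The integrand equals $\min_j\sum_{i\ne j}f_i$, so $\Omega$ is nondecreasing in each $f_j$. It is also superadditive over disjoint subfamilies. For sets, identified with their indicator functions,
$$\Omega(A_1,\dots,A_M)=\sum_j\operatorname{vol}A_j-\operatorname{vol}\bigcup_jA_j.$$

Put $\delta=\rho^{-1/2}$. In the output space $\mathbb C^{nRL}$, distances and balls $\mathcal B(y,s)$ refer to the norm $|y|_n=\|y\|/\sqrt n$. For an integer $0\le j\le RL$, a ball of radius $s$ in a subspace of dimension $jn$ has volume
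$$\frac{(\pi ns^2)^{jn}}{(jn)!}\in\big[c^ns^{2jn},\,C^ns^{2jn}\big].\tag{9}$$
The *tube* around a subspace $T$ is
$$A(T)=\{y:\ |y|_n\le4,\ \operatorname{dist}(y,T)\le\delta\}.$$
Call a vector *balanced* if all its entries have modulus in $[1,2]$. For balanced $u=(u_1,\dots,u_n)\in\mathbb C^{nL}$, let $T(u)=\bigoplus_\ell V(u_\ell)^R$. This subspace has dimension $nRQ$ and codimension $nRm$.

**Lemma 4.** *For large $\rho$, consider any code of multiplexing gain $r$, with error probability $P_e$. There are $M'=\mu^n$ balanced vectors $u^{(j)}$, not necessarily distinct, such that*
$$c\rho^k(\log\rho)^{-L}\le\mu\le2\rho^k$$
*and the tubes $A_j=A(T(u^{(j)}))$ satisfy*
$$P_e\ge\big(c(\log\rho)^{-L}\big)^n\,\omega,\qquad \omega=\frac{\Omega(A_1,\dots,A_{M'})}{M'\delta^{2nRm}}.$$

The proof is in Appendix A. Since $0<k<K$, we may assume that $\mu\le\rho^K$ and that $\mu$ exceeds any given constant. It now suffices to show that
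$$\omega\ge c^n\big(\mu^{1/J}\delta^2\big)^{nRq}\qquad\text{for }J=L-1\text{ and for }J=Rm.\tag{10}$$
Indeed, Lemma 4 and (10) with $J=K$ give (5).

### A. First part: J = L − 1

This is a minimum-distance argument. The map $u\mapsto P(u)$ is smooth and invariant under scaling. In particular, it is Lipschitz on the compact set of $u\in\mathbb C^L$ with first entry 1 and all moduli in $[1/2,2]$. Hence there is a constant $C_1\geq1$ such that, for $0<\Delta\le1$, the balanced vectors of $\mathbb C^L$ can be divided into
$$\text{at most }C_1\Delta^{-2(L-1)}\text{ cells, on each of which }\|P(u)-P(u')\|_{\rm op}\le\Delta.\tag{11}$$

Choose $\Delta$ so that $C_1\Delta^{-2(L-1)}=\mu/2$. Then $\delta\le\Delta\le1$. There are at most $M'/2$ products of $n$ cells. We can therefore form at least $M'/4$ disjoint pairs of vectors $u^{(j)}$, each pair lying in one product of cells.

Let $T,T'$ be the subspaces of one such pair. Two $Q$-dimensional subspaces of $\mathbb C^L$ meet in dimension at least $Q-q$. So $T\cap T'$ contains a subspace $T_0$ of dimension $nR(Q-q)$. Consider the points $y_0+y_1+y_2$ with
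$$y_0\in T_0,\ |y_0|_n\le1;\qquad y_1\in T\cap T_0^\perp,\ |y_1|_n\le\frac{\delta}{2\Delta};\qquad y_2\in T^\perp,\ |y_2|_n\le\frac\delta2.$$
They lie in both tubes, since $\operatorname{dist}(y_1,T')\le\Delta|y_1|_n$. By (9), they fill a volume of at least $c^n(\delta/\Delta)^{2nRq}\delta^{2nRm}$. Summing over the pairs gives $\omega\ge c^n(\delta/\Delta)^{2nRq}$, which is (10) for $J=L-1$.

### B. Second part: J = Rm

This case is the following lemma with $\alpha=RQ$ and $\beta=Rm$. The lemma makes no assumption on how the subspaces are arranged.

**Lemma 5.** *For positive integers $\alpha,\beta$ there are constants $\Lambda\geq 2$ and $c>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $T_1,\dots,T_{M'}\subset\mathbb C^{n(\alpha+\beta)}$ be subspaces of dimension $n\alpha$, where $M'=\mu^n$ and $\Lambda\le\mu\le\delta^{-2\beta}$. Then*
$$\Omega\big(A(T_1),\dots,A(T_{M'})\big)\ge c^nM'\delta^{2n\beta}\big(\mu^{1/\beta}\delta^2\big)^{n\min[\alpha,\beta]}.$$

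*Proof.* Define the measure
$$e(G)=\int_G\Big(\sum_j\mathbf 1_{A(T_j)}-1\Big)^+,$$
whose total mass is $\Omega$. Let $\nu(y,s)$ be the number of indices $j$ with $\operatorname{dist}(y,T_j)\le s$. For $|y|_n\le1$ and $s\ge\delta$, call $(y,s)$ *crowded* if
$$\nu(y,s)\ge\Lambda^n(s/\delta)^{2n\beta}.$$
This forces $s<1$, because $M'\le\delta^{-2n\beta}$.

Let $(y,s)$ be crowded, and let $j$ be counted in $\nu(y,s)$. Take the ball of radius $s$ in $T_j$ around the projection of $y$, and add the ball of radius $\delta$ in $T_j^\perp$. The resulting set lies in $A(T_j)\cap\mathcal B(y,3s)$ and has volume at least $c^ns^{2n\alpha}\delta^{2n\beta}$. By (9), we can fix $\Lambda$ so large that these volumes sum to at least $2\operatorname{vol}\mathcal B(y,3s)$. Every crowded pair then satisfies
$$e(\mathcal B(y,3s))\ge c^ns^{2n(\alpha+\beta)}.\tag{12}$$

*Case $\alpha\le\beta$.* All subspaces contain the origin, so $(0,s)$ is crowded for $s=\delta(\mu/\Lambda)^{1/(2\beta)}$. Substituting this value into (12) proves the claim.

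*Case $\alpha>\beta$.* For each $i\ne j$, choose a subspace of $T_i\cap T_j$ of dimension $n(\alpha-\beta)$, and let $\pi_{ij}$ be Lebesgue measure on its unit ball. Let $F$ be the union of these unit balls, and put $\Pi=\sum_{i\ne j}\pi_{ij}$. By (9),
$$\Pi(F)\ge c^nM'^2,\qquad \Pi(\mathcal B(y,s))\le C^n\nu(y,s)^2s^{2n(\alpha-\beta)}.\tag{13}$$

For $y\in F$, let $s(y)$ be the largest $s\in\{\delta,2\delta,4\delta,\dots\}$ for which $(y,s)$ is crowded. If there is none, put $s(y)=\delta$. Inequality (12) holds for $s=s(y)$ in this last case too, because $\mathcal B(y,\delta)$ lies in two of the tubes.

With $s=s(y)$, the pair $(y,16s)$ is not crowded. Hence (13) and (12) give
$$\Pi(\mathcal B(y,16s))\le C^n(s/\delta)^{4n\beta}s^{2n(\alpha-\beta)}\le C^n\delta^{-4n\beta}\,e(\mathcal B(y,3s)).$$
By the Vitali covering lemma, the balls $\mathcal B(y,3s(y))$, $y\in F$, have a disjoint subfamily whose fivefold enlargements cover $F$. Summing over this subfamily yields $c^nM'^2\le C^n\delta^{-4n\beta}\,\Omega$, which is the claim. ∎

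The first case is the usual deep-fade argument. Used for $Q>m$, it would give only $RQ(1-k/(Rm))$ in place of $Rm-k$. The bound $Rm-k$ has the form of the straight-line bound of [16], but it holds already for a single block.

## VI. Proof of the Lower Bounds (6) and (7)

### A. Architecture of the proof

Step 1 expresses the pairwise error event through $B(z)$. Step 2 derives from Property (A) an integral estimate for the singular values of $B(z)$. Steps 3 and 4 apply this estimate when $Rq\ge K$ and when $Rq<K$, respectively.

### B. Step 1: Codebook and decoder

Draw all codeword entries independently and uniformly from the annulus $\{1/2\le|x|\le1\}$. The decoder chooses a codeword $x'$ that minimizes $\sum_\ell\|(I-P(x'_\ell))Y_\ell\|^2$.

Suppose that $x$ is sent. Let $\mathcal F(x,x')$ be the event that the metric of $x'$ is no larger than that of $x$. The metric of $x$ is at most $\|W\|^2=\sum_\ell\|W_\ell\|^2$. On $\mathcal F(x,x')$, the triangle inequality therefore gives
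$$\rho\sum_\ell\|(I-P(x'_\ell))\operatorname{diag}(x_\ell)DS_\ell\|^2\le4\|W\|^2.$$
Put $z_\ell=x_\ell/x'_\ell$ entrywise. Multiplication by $\operatorname{diag}(x'_\ell)$ shrinks distances by at most a factor of two, so the $\ell$th summand is at least $\|B(z_\ell)S_\ell\|^2/4$. With $\tau=\rho/32$, we obtain
$$\mathbf 1_{\mathcal F(x,x')}\le\exp\Big(\tfrac12\|W\|^2-\tau\sum_\ell\|B(z_\ell)S_\ell\|^2\Big).\tag{14}$$
Averaging over noise and fading gives
$$\Pr\mathcal F(x,x')\le2^{nRL}\prod_{\ell=1}^n\prod_{i=1}^q\big(1+\tau\sigma_i(z_\ell)^2\big)^{-R}.\tag{15}$$

For fixed $x$ and random $x'$, the $z_\ell$ are independent. Their densities are bounded by a constant and supported in $\mathcal Z=\{z\in\mathbb C^L:\|z\|\le2\sqrt L\}$.

### C. Step 2: The singular values of B(z)

Put $p_j=L-1-2j$ for $0\le j<q$.

**Lemma 6.** *Assume Property (A), and let $0\le j<q$. Let $U_1\in\mathbb C^{m\times(m-j)}$ and $U_2\in\mathbb C^{Q\times(Q-j)}$ have orthonormal columns. Then the linear map $z\mapsto U_1^HB(z)U_2$ has rank at least $p_j$.*

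*Proof.* Let $v\in\mathbb C^m$ and $w\in\mathbb C^Q$ be nonzero. By Property (A), $Dw$ has at most $Q-1$ zero entries. The nonzero row vector $(Nv)^H$ is a linear relation among the rows of $D$, so it has at least $Q+1$ nonzero entries. Hence the linear form
$$z\mapsto v^HB(z)w=\sum_iz_i\,\overline{(Nv)_i}\,(Dw)_i$$
is not zero. This is the statement that $B$ is 1-generic.

The rest is the classical argument of Hopf; see [9]. The transpose of the given map is defined on a space of $(m-j)\times(Q-j)$ matrices. By the above, its kernel contains no matrix of rank one. The matrices of rank at most one form an irreducible variety of dimension $(m-j)+(Q-j)-1=p_j$. By the affine dimension theorem [17, Prop. I.7.1], a linear subspace that meets this variety only at zero has codimension at least $p_j$. ∎

The next lemma takes the place that Hironaka's theorem has in [1]. It is derived from Lemma 6 in Appendix B.

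**Lemma 7.** *Assume Property (A). Let $s_1,\dots,s_q\ge0$ satisfy*
$$s_{j+1}+\dots+s_q\le L-1-2j,\qquad0\le j<q.\tag{16}$$
*Then, for all $v\ge0$,*
$$\int_{\mathcal Z}\prod_{i=1}^q\big(1+v\sigma_i(z)^2\big)^{-s_i}dz\le C(1+v)^{-(s_1+\dots+s_q)}\log^q(3+v).$$

### D. Step 3: Expurgation for Rq ≥ K

Let $\theta\ge1$, and draw $2M$ codewords. For each codeword $x$, let
$$\xi(x)=\sum_{x'}\big(\Pr\mathcal F(x,x')\big)^{1/\theta},$$
where the sum runs over the other codewords. By (15), $\mathbb E\,\xi(x)\le2MI_\theta^n$, with
$$I_\theta=C\int_{\mathcal Z}\prod_{i=1}^q\big(1+\tau\sigma_i(z)^2\big)^{-R/\theta}dz.$$
Some realization therefore contains $M$ codewords with $\xi(x)\le4MI_\theta^n$. Keep these. As $\theta\ge1$, the union bound for each of them is at most $\xi(x)^\theta$, so
$$P^*\le(4MI_\theta^n)^\theta.\tag{17}$$

To prove (6), take $\theta=Rq/K$ and $s_i=K/q$ for all $i$. Both sides of (16) are affine in $j$, and (16) holds at $j=0$. It remains to check $j=q-1$, where the condition is
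$$K\le q(L-2q+1).$$
If $L\ne2Q$, then $L\ge2q+1$, and the condition follows from
$$q(L-2q+1)-(L-1)=(q-1)(L-2q-1)\ge0.$$
If $L=2Q$ and $\min[Q,R]=1$, it holds because $K=q$. Lemma 7 now gives $I_\theta\le C\rho^{-K}\log^q\rho$. By (17),
$$E_n(r,\rho)\ge\theta(K-k)\log\rho-O(\log\log\rho),$$
which is (6).

To prove (7), take $\theta=R/2$. For $L=2Q$, the weights $(2,\dots,2,1)$ satisfy (16) with equality. Lowering the last exponent in $I_\theta$ from 2 to 1 only increases the integral, so $I_\theta\le C\rho^{-(L-1)}\log^q\rho$. Then (17) gives the exponent $\frac R2(L-1-k)$, which equals $(1-1/L)\,d(r)$.

### E. Step 4: Random coding for Rq < K

Since $K\le Rm$, in this case $q=Q<m$. Put $\theta=RQ/K<1$ and
$$\Phi(S)=\int_{\mathcal Z}e^{-\tau\|B(z)S\|^2}dz.$$
Draw $M$ codewords, and condition on the transmitted codeword, the fading, and the noise. The union bound, (14), and $\min[1,a]\le a^\theta$ yield
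$$P^*\le M^\theta\big(C\,\mathbb E[\Phi(S)^\theta]\big)^n.\tag{18}$$

Write $S=\sqrt t\,U$. Here $t=\|S\|^2$ has density proportional to $t^{RQ-1}e^{-t}$, and $U$ is uniform on the unit sphere and independent of $t$. Fix $z$, and write $B=B(z)$ and $\sigma_i=\sigma_i(z)$. We have $\|BU\|\ge\sigma_Q$. Moreover, for $v\ge0$,
$$\Pr[t\le1]\ \mathbb E_Ue^{-v\|BU\|^2/2}\le\mathbb E_Se^{-v\|BS\|^2/2}=\prod_{i=1}^Q(1+v\sigma_i^2/2)^{-R}.$$
Apply one of these two facts to each half of the exponent $v\|BU\|^2$. This gives
$$\mathbb E_Ue^{-v\|BU\|^2}\le Ce^{-v\sigma_Q^2/2}\prod_i(1+v\sigma_i^2)^{-R}\le C(1+v\sigma_Q^2)^{-(K-RQ)}\prod_i(1+v\sigma_i^2)^{-R}.$$

For the weights $(R,\dots,R,\,R+K-RQ)$, condition (16) reads $K-Rj\le L-1-2j$. If $R\ge2$, it follows from $K\le L-1$. If $R=1$, then $K=m$, and it reduces to $j\le Q-1$. Lemma 7 with $v=\tau t$ gives
$$\mathbb E_U\Phi(\sqrt t\,U)\le C(1+\tau t)^{-K}\log^q(3+\tau t).$$
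We use Jensen's inequality in $U$ and then integrate over $t$. As $\theta K=RQ$,
$$\mathbb E[\Phi(S)^\theta]\le C\tau^{-RQ}\int_0^\infty\frac{\log^q(3+v)}{1+v}\,e^{-v/\tau}dv\le C\rho^{-RQ}\log^{q+1}\rho.$$
By (18), $E_n(r,\rho)\ge(RQ-\theta k)\log\rho-O(\log\log\rho)$. This completes the proof of (6). ∎

## VII. Conclusions and Future Work

Under Property (A) and for $L\neq2Q$, the tradeoff of the noncoherent correlated block-fading SIMO channel is the straight line (2). For $Q<L/2$, two receive antennas recover the coherent tradeoff up to one symbol per block. For $Q>L/2$, no number of receive antennas does so.

For $L=2Q\ge4$ and $R\ge2$, our bounds differ by the factor $1-1/L$, except when $R=2$ and $r>1/2$. We have not closed this gap. It also remains to find the tradeoff without Property (A), and to construct explicit optimal codes.

## Appendix A: Proof of Lemma 4

Let $\varphi_\Sigma$ be the density of $\mathcal{CN}(0,\Sigma)$. We use the pointwise bound
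$$\varphi_\Sigma\ge\frac{\det\Sigma'}{\det\Sigma}\,\varphi_{\Sigma'}\qquad\text{for }0\prec\Sigma'\preceq\Sigma.\tag{19}$$
The output of one antenna in a block with input $x$ has covariance
$$\Gamma(x)=I+\rho\operatorname{diag}(x)DD^H\operatorname{diag}(x)^H.$$
We modify the code in three stages. At each stage, the old overlap is at least $c^n$ times the new one.

*Large entries.* Keep only the codewords with $\|x\|^2\le2nL$. At least half remain. Replace $x_\ell$ by $x_\ell/g_\ell$, where $g_\ell=\max[1,\|x_\ell\|]$. Then
$$\Gamma(x_\ell/g_\ell)\preceq\Gamma(x_\ell)\preceq g_\ell^2\,\Gamma(x_\ell/g_\ell).$$
The inequality of arithmetic and geometric means gives $\prod_\ell g_\ell^2\le(1+2L)^n$. By (19), each old output density is at least $c^n$ times the new one.

*Small entries.* Replace every entry of modulus less than $\delta$ by $\delta$, and call the result $\tilde x$. Entries move by at most $2\delta$, and $\|D\|_{\rm op}^2\le L$. With $C_0=2+8L$, it follows that
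$$C_0^{-1}\Gamma(\tilde x_\ell)\preceq\Gamma(x_\ell)\preceq C_0\Gamma(\tilde x_\ell).$$
Apply (19) with $\Sigma'=C_0^{-1}\Gamma(\tilde x_\ell)$. The common factor $C_0^{-1}$ only rescales the output, so it does not affect $\Omega$.

*A common amplitude profile.* All moduli now lie in $[\delta,1]$. Write each entry as $a_iu_i$, with $a_i\in\{1,\frac12,\frac14,\dots\}$ and $1\le|u_i|<2$. There are at most $(C\log\rho)^{nL}$ possible vectors $a$. Keep the $M'$ codewords that have the most frequent one. Then
$$\big(c(\log\rho)^{-L}\big)^n\le M'/M\le1,\tag{20}$$
which gives the bounds on $\mu$. The output for the input $(a_iu_i)_i$ can be simulated from the output for $u$: multiply by $a_i$ and add noise of variance $1-a_i^2$. Replacing the codewords by the balanced vectors $u$ therefore does not increase $\Omega$.

For balanced $u_\ell$, the matrix $\Gamma(u_\ell)/\rho$ has eigenvalues in $[c,C]$ on $V(u_\ell)$ and equals $\delta^2I$ on the orthogonal complement. Hence the density of $Y/\sqrt\rho$ given $u$ is at least $c^n\delta^{-2nRm}$ on $A(T(u))$. Altogether,
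$$P_e\ge c^nM^{-1}\delta^{-2nRm}\,\Omega(A_1,\dots,A_{M'}).$$
With (20), this proves the lemma. ∎

## Appendix B: Proof of Lemma 7

We first estimate, locally, the volume on which one further singular value is small. We then apply this estimate at successively finer scales.

**Lemma 8.** *Assume Property (A). There is a constant $\kappa\in(0,1/10]$ with the following property. Let $0\le j<q$, $t>0$, and $z_0\in\mathbb C^L$. If $j\ge1$, suppose that $\sigma_j(z_0)\ge t$. Then, for all $\lambda>0$,*
$$\operatorname{vol}\{z:\ \|z-z_0\|\le\kappa t,\ \sigma_{j+1}(z)\le\lambda\}\le C(\lambda/t)^{2p_j}t^{2L}.$$

*Proof.* The $p_j$th singular value of the linear map in Lemma 6 is a positive continuous function of $(U_1,U_2)$, which ranges over a compact set. So there is a constant $\gamma\in(0,1]$ such that, for every $j,U_1,U_2$,
$$\|U_1^HB(\zeta)U_2\|_{\rm op}\ge\gamma\|\zeta\|\tag{21}$$
for all $\zeta$ in some subspace of dimension $p_j$. Put $\kappa=\gamma/10$. The claim is trivial if $\lambda>\kappa t$, so assume $\lambda\le\kappa t$.

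Use orthonormal bases of singular vectors of $B(z_0)$, and write
$$B(z)=\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},$$
where the $j\times j$ block $B_{11}$ corresponds to the $j$ largest singular values. On the ball $\|z-z_0\|\le\kappa t$, the singular values of $B_{11}$ are at least $t/2$. The blocks $B_{12}$ and $B_{21}$ vanish at $z_0$, so on the ball they have operator norm at most $\kappa t$.

Let $\Psi=B_{22}-B_{21}B_{11}^{-1}B_{12}$, with $\Psi=B$ if $j=0$. Block elimination turns $B$ into $\operatorname{diag}(B_{11},\Psi)$, using a left and a right factor of operator norm at most $1+2\kappa\le2$. Therefore
$$\min[t/2,\|\Psi(z)\|_{\rm op}]\le4\sigma_{j+1}(z).$$
Since $4\lambda<t/2$, every point of the set in question satisfies $\|\Psi(z)\|_{\rm op}\le4\lambda$.

On the ball, the derivative of $B_{21}B_{11}^{-1}B_{12}$ in a unit direction has operator norm at most $4\kappa+4\kappa^2\le\gamma/2$. The block $B_{22}$ is linear in $z$ and satisfies (21) on a subspace $H$ of dimension $p_j$. Thus, for $z,z'$ in the ball with $z-z'\in H$,
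$$\|\Psi(z)-\Psi(z')\|_{\rm op}\ge\tfrac\gamma2\|z-z'\|.$$
Each slice of our set parallel to $H$ consequently has diameter at most $16\lambda/\gamma$. By Fubini's theorem, its total volume is at most $C\lambda^{2p_j}t^{2(L-p_j)}$. ∎

*Proof of Lemma 7.* The claim is trivial for $v\le1$. For $v>1$, put $\varepsilon=v^{-1/2}$ and $\tilde\sigma_i=\max[\sigma_i,\varepsilon]$. Since $1+v\sigma_i^2\ge v\tilde\sigma_i^2$, it suffices to prove
$$\int_{\mathcal Z}\prod_i\tilde\sigma_i(z)^{-2s_i}dz\le C\log^q(3+v).\tag{22}$$

Fix numbers $2\sqrt L=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_q>0$. For $b\ge2$ and $0\le j\le q$, let
$$\mathcal E_j(b)=\{z:\ \|z\|\le b\lambda_0,\ \ \lambda_i/b\le\tilde\sigma_i(z)\le b\lambda_i\text{ for }1\le i\le j\}.$$
We claim that, for $0\le j<q$,
$$\operatorname{vol}\mathcal E_{j+1}(b)\le C_b\,(\lambda_{j+1}/\lambda_j)^{2p_j}\operatorname{vol}\mathcal E_j(2b),\tag{23}$$
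where $C_b$ depends only on $b$ and $D$.

If $\lambda_{j+1}\ge\lambda_j/(2b^2)$, this follows from the inclusion $\mathcal E_{j+1}(b)\subset\mathcal E_j(2b)$. Otherwise put $t=\lambda_j/b$. Every $z\in\mathcal E_{j+1}(b)$ has $\varepsilon\le\tilde\sigma_{j+1}(z)<t/2$. For $j\ge1$, the inequality $\tilde\sigma_j(z)\ge t$ therefore implies $\sigma_j(z)\ge t$.

Choose a maximal $\kappa t$-separated subset of $\mathcal E_{j+1}(b)$. The open balls of radius $\kappa t/2$ around its points are disjoint. They lie in $\mathcal E_j(2b)$, because the $\tilde\sigma_i$ are 1-Lipschitz and $\kappa t/2\le\lambda_i/(2b)$ for $i\le j$. So there are at most $Ct^{-2L}\operatorname{vol}\mathcal E_j(2b)$ such points. The balls of radius $\kappa t$ around them cover $\mathcal E_{j+1}(b)$. Applying Lemma 8 to each of these balls, with $\lambda=b\lambda_{j+1}$, proves (23).

Iterating (23) gives
$$\operatorname{vol}\mathcal E_q(2)\le C\prod_{j=0}^{q-1}(\lambda_{j+1}/\lambda_j)^{2p_j}.$$
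On $\mathcal E_q(2)$, the integrand in (22) is at most
$$C\prod_{j=0}^{q-1}(\lambda_{j+1}/\lambda_j)^{-2(s_{j+1}+\dots+s_q)}.$$
By (16), the integral over $\mathcal E_q(2)$ is at most $C$.

Finally, round each $\tilde\sigma_i(z)\in[\varepsilon,\lambda_0]$ up to the nearest of $\lambda_0,\lambda_0/2,\lambda_0/4,\dots$. This shows that $\mathcal Z$ is covered by at most $C\log^q(3+v)$ sets of the form $\mathcal E_q(2)$, and (22) follows. ∎

## Appendix C: Proof of the Upper Bound in (8)

Here $R=2$, $m=Q\ge2$, and $m<k<L-1$. The relevant event is that the two fading vectors are nearly parallel. We apply Lemma 4 and work first in a single block, with Euclidean distances.

Let $\delta\le\eta\le1$. For balanced $u\in\mathbb C^L$, let $G(u)$ be the set of pairs
$$y_1=v+e_1,\qquad y_2=av+w+e_2,$$
where

- $v,w\in V(u)$, with $1/2\le\|v\|\le1$, $w\perp v$, and $\|w\|\le\eta$;
- $a\in\mathbb C$, with $|a|\le1$;
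- $e_1,e_2\in V(u)^\perp$, both of norm at most $\delta/2$.

By Fubini's theorem, $\operatorname{vol}G(u)\ge g:=c\,\eta^{2(Q-1)}\delta^{4m}$. Moreover, $\prod_\ell G(u^{(j)}_\ell)\subset A_j$.

Next we bound the volume of the union of all the sets $G(u)$. Use (11) with $\Delta=\delta/\eta$, and let $u$ range over one cell, with representative $u_0$. Then $\|y_1\|\le2$ and $\operatorname{dist}(y_1,V(u_0))\le2\Delta$. So $y_1$ lies in a set of volume at most $C\Delta^{2m}$.

Fix $y_1$, and take an $\eta$-net of the unit disc with at most $C\eta^{-2}$ points. For the net point $a_0$ closest to $a$, the vector
$$y_2-a_0y_1=(a-a_0)y_1+w+e_2-ae_1$$
has norm at most $4\eta$ and distance at most $3\eta\Delta+\delta=4\delta$ from $V(u_0)$. So $y_2$ lies in a set of volume at most $C\eta^{2(Q-1)}\delta^{2m}$.

Summing over the cells, all the sets $G(u)$ lie in one set of volume at most
$$C\Delta^{2m-2(L-1)}\eta^{2(Q-1)}\delta^{2m}\le C_2\,\eta^{2(Q-1)}\rho^{L-1}\,g,$$
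for a constant $C_2$.

Choose $\eta$ so that $C_2\,\eta^{2(Q-1)}\rho^{L-1}=\mu/2$. For large $\rho$ we have $\delta\le\eta\le1$, because $m<k<L-1$. The $M'$ product sets have volumes summing to at least $M'g^n$, while their union has volume at most $M'g^n/2$. Consequently,
$$\omega\ge c^n\eta^{2n(Q-1)}\ge c^n\big(\mu\rho^{-(L-1)}\big)^n.$$
Lemma 4 gives $E_n(r,\rho)\le(L-1-k)\log\rho+O(\log\log\rho)$, as required. ∎

## Appendix D: Proof of Proposition 3

Let $w^H$ be the first row of $D$, and put $D'=D(I-ww^H)$. The matrix $D'$ has at most $2Q-2$ nonzero rows, each of norm at most one. Keep the codewords with $\|x\|^2\le2nL$, of which there are at least $M/2$.

Send these codewords over the channel (3) with $D'$ in place of $D$. At most $n(2Q-2)$ input symbols affect the output. Even if the receiver knows the fading, the mutual information is therefore at most $n(2Q-2)\log(C\rho)$. Since $k>2Q-2$, Fano's inequality bounds the error probability below by a positive number that depends on $r$ but not on $n$, for all large $\rho$.

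Let $\Gamma'(x_\ell)$ be the output covariance for $D'$. The difference $\Gamma(x_\ell)-\Gamma'(x_\ell)$ is positive semidefinite, with rank at most one and trace at most $\rho\|x_\ell\|^2$. As $\Gamma'(x_\ell)\succeq I$,
$$\frac{\det\Gamma(x_\ell)}{\det\Gamma'(x_\ell)}\le1+\rho\|x_\ell\|^2.$$
By (19) and the inequality of arithmetic and geometric means, each output density for $D$ is at least $(1+2L\rho)^{-2n}$ times that for $D'$. The same inequality then holds between the overlaps. Hence $E_n(r,\rho)\le2\log\rho+O(1)$. ∎
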